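# The price of presmoothing in semiparametric mixture cure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Musta, Patilea and Van Keilegom estimate the incidence in a mixture cure model without a latency model, and fit the latency afterwards. They anticipate a loss of efficiency but do not quantify it. We determine its worst case, under their conditions for asymptotic normality and with censoring independent of the latency covariates given the incidence covariates. Let $q$ be a lower bound on the conditional probability of follow-up beyond the last possible event time, and let $K(q)=(1+q)^2/(4q)$. If the smoother uses all covariates, the asymptotic variance exceeds the efficiency bound by a factor of at most $K(q)$ for the incidence and $K(K(q))$ for the latency. The first bound holds even against an estimator that knows the latency distribution. If the smoother omits latency covariates and the cure probability is at least $\pi_*$, the incidence factor becomes $(1+q\sqrt{\pi_*})^2/\{q(1+\sqrt{\pi_*})^2\}$. Examples in the logistic/Cox model show that none of the three constants can be lowered. No incidence estimator that is regular under an unrestricted latency has a worst-case constant below $K(q)$.

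**Keywords:** cure models, Kantorovich inequality, presmoothing, semiparametric efficiency.

## 1. Introduction

In many time-to-event studies, part of the population is not at risk of the event. Mixture cure models [2] describe such data through the incidence, which is the probability of being uncured, and the latency, which is the distribution of the event time among the uncured. The incidence is often the main target. Since censoring hides the cure status, a latency model can help to estimate it, at the risk of bias when that model is wrong.

Farewell [6] combined a logistic incidence with a parametric latency. Semiparametric versions followed [17, 18, 19], and Lu [10] proved that maximum likelihood is efficient in the logistic/Cox model. More recent methods leave the latency unspecified [4, 16]. The presmoothing method of Musta, Patilea and Van Keilegom [13], developed further in [14], projects a kernel estimator of the cure probability on the parametric model and then fits the latency with the incidence held fixed.

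Section 5.3 of [13] accepts a loss of efficiency in return for better small-sample behaviour, and leaves the size of this loss open. The simulations there also show that the latency estimates nearly coincide with those of maximum likelihood. The comparisons with maximum likelihood in [4, 13, 14, 16] are all numerical, and we know of no earlier bound on the relative efficiency.

We show that the loss is controlled by the follow-up probability $q$, and we find the best constants. Suppose that the smoother uses all covariates and that $q=1/2$. Then the asymptotic efficiency is at least $8/9$ for the incidence and at least $288/289$ for the latency, and both numbers are exact. As $q\to1$, the worst-case losses have orders $(1-q)^2$ and $(1-q)^4$. Omitting latency covariates from the smoother, as [13] permits, raises the first order to $1-q$.

For saturated incidence models with no omitted covariates, we also obtain a sharp bound that does not involve $q$. It holds when the censoring hazard is at most a fixed fraction of the hazard of the uncured. Finally, we determine how much robustness an asymptotically linear estimator must give up to improve on the worst case of presmoothing.

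The main step is a change of time scale, after which the information and the variance become averages of one function and of its reciprocal. This puts the problem in the form familiar from the inefficiency of least squares [3], and our matrix argument is the one behind the Kantorovich inequality of Marshall and Olkin [11]. We also use the martingale description of censored scores [5], pseudo-likelihood expansions [8, 15], and the geometry of local misspecification [1, 9]. Miller [12] asked a similar question about the Kaplan–Meier estimator and particular parametric families.

Sections 2 and 3 introduce the model and the estimators. Section 4 states the results, Section 5 evaluates the constants, and Section 6 discusses their scope. All proofs are in Section 7.

## 2. Model description

Let $B$ indicate that a subject is uncured. The survival time is $T=T_0\le\tau_0$ if $B=1$, and $T=\infty$ otherwise. With $C$ the censoring time, we observe $n$ independent copies of $O=(Y,\Delta,X,Z)$, where $Y=T\wedge C$ and $\Delta=1\{T\le C\}$. As in [13],
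$$
T_0\perp (C,X)\mid Z,\qquad B\perp(C,T_0,Z)\mid X,\qquad P(B=1\mid X)=\phi(\gamma_0,X),
$$
with $\gamma_0\in\mathbb R^p$. We write $\phi=\phi(\gamma_0,X)$, $\pi=1-\phi$, and $\nabla\phi$ for the gradient in $\gamma$ at $\gamma_0$. The latency distribution is $F_u(t|z)=P(T_0\le t\mid Z=z)$. In the Cox model, $F_u(t|z)=1-\exp\{-\Lambda_0(t)e^{\beta_0'z}\}$ for $t<\tau_0$, and any remaining mass is at $\tau_0$. Put
$$
F(t|x)=E[F_u(t|Z)\mid X=x],\qquad S(t|x)=1-\phi(\gamma_0,x)F(t|x),\qquad G(t|x)=P(C\ge t\mid X=x).
$$

The following conditions are in force throughout.

- **(A1)** Near $\gamma_0$, the map $\gamma\mapsto\phi(\gamma,x)$ has two continuous, uniformly bounded derivatives and is bounded away from $0$ and $1$. With $W=\nabla\phi\nabla\phi'/(\phi\pi)$, the matrix $\Gamma=E[W]$ is positive definite.
- **(A2)** $P(C>\tau_0\mid X=x)\ge q$ for all $x$, where $0<q<1$.
- **(A3)** $C\perp Z\mid X$.

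Condition (A2) is the sufficient follow-up assumption of [13]. Condition (A3) ensures their assumption $T\perp C\mid X$ for every latency distribution. It is automatic when $Z$ is a function of $X$, and it holds in all their simulation designs.

## 3. Presmoothing estimators and efficiency bounds

*Step 1.* Let $\hat\pi(x)$ be the final value of the kernel-weighted Kaplan–Meier estimator given $X=x$. The estimator $\hat\gamma_n$ maximizes
$$
\sum_{i=1}^n\big[\{1-\hat\pi(X_i)\}\log\phi(\gamma,X_i)+\hat\pi(X_i)\log\{1-\phi(\gamma,X_i)\}\big].
$$
Let $A(dt|x)=-S(dt|x)/S(t-|x)$, and define
$$
M(t)=\Delta 1\{Y\le t\}-\int_{[0,t\wedge Y]}A(dt'|X),\qquad 
R=\pi\int_{[0,\tau_0]}\frac{M(dt)}{S(t|X)G(t|X)} .
$$
The first-order expansion of $\hat\gamma_n$ is
$$
\hat\gamma_n-\gamma_0=\frac1n\sum_{i=1}^n\xi(O_i)+o_P(n^{-1/2}),\qquad \xi=\Gamma^{-1}\frac{\nabla\phi}{\phi\pi}R, \tag{1}
$$
and we write $\Sigma=E[\xi\xi']$.

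When $X$ takes finitely many values, (1) follows from the classical Kaplan–Meier expansion [7]. For the logistic model with one continuous covariate, it is established in [13, Theorems 3 and 5, and the proof of Theorem 4], under smoothness conditions and for an undersmoothing bandwidth. The influence function printed there is the version for continuous $T_0$. Section 7.1 explains why (1) is the form to use when $T_0$ has an atom at $\tau_0$.

*Step 2.* The latency parameters maximize the likelihood with $\gamma=\hat\gamma_n$. The score for $\gamma$ and its information matrix are
$$
s=\frac{\nabla\phi}{\phi\pi}\,E[B-\phi\mid O],\qquad \mathcal I=E[ss'].
$$
The scores of arbitrary perturbations of the latency form the set
$$
\mathcal N=\big\{E[Bk(T_0,X,Z)\mid O]:\ E[k^2]<\infty,\ E[k\mid X,Z]=0\big\}.
$$
Let $\mathcal L$ be the closed linear span of those scores that arise within the chosen latency model, which is assumed correct.

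Consider a real parameter $\psi$ of the latency that has efficient influence function $\ell\in\mathcal L\setminus\{0\}$ when $\gamma_0$ is known. With $d=E[s\ell]$, the pseudo-likelihood expansion [8] is
$$
\hat\psi_n-\psi_0=\frac1n\sum_{i=1}^n\ell(O_i)-d'(\hat\gamma_n-\gamma_0)+o_P(n^{-1/2}). \tag{2}
$$
We write $\sigma^2=E[(\ell-d'\xi)^2]$. For the Cox model with an atom at $\tau_0$, the proof of Theorem 4 in [13] gives (2) for the components of $\beta$ and for $\Lambda(t)$. To obtain this form, write the $\gamma$-derivative of an expected latency score as minus its covariance with $s$.

Our bounds are statements about $\Sigma$ and $\sigma^2$. They apply to the estimators whenever (1) and (2) hold, for any link, dimension and latency model.

*Benchmarks.* Let $\tilde s$ be $s$ minus its projection on $\mathcal L$, and put
$$
\Sigma^*=E[\tilde s\tilde s']^{-1},\qquad \xi^*=\Sigma^*\tilde s,\qquad \sigma_*^2=E[(\ell-d'\xi^*)^2].
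$$
The inverse exists by Lemma 1(ii) below. The quantities $\Sigma^*$ and $\sigma_*^2$ are the efficiency bounds for $\gamma$ and $\psi$. They bound from below both the asymptotic variance of regular estimators and the local asymptotic minimax risk of arbitrary estimators [20, Theorems 25.20 and 25.21]. If the latency distribution is known, the bound for $\gamma$ is $\mathcal I^{-1}$. In the order of symmetric matrices, $\mathcal I^{-1}\preceq\Sigma^*$.

We denote by $\mathcal M(q)$ the logistic/Cox models that satisfy (A1)–(A3) and the conditions of Theorems 4 and 5 in [13]. These require bounded covariates, at most one continuous component in $X$, and smooth dependence on that component. They also require a positive continuous baseline hazard, an atom at $\tau_0$, and a continuous censoring distribution with slope bounded below on $[0,\tau_0]$. In such models, the maximum likelihood estimator $\tilde\gamma_n$ has influence function $\xi^*$, and that of $\beta$ is also efficient [10].

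## 4. Asymptotic results

### 4.1. A change of time scale

For $y\in[0,1]$, let
$$
U_\pi(y)=\frac{\pi y}{1-(1-\pi)y},\qquad u(t|x)=U_{\pi(x)}(F(t|x)).
$$
The convex map $U_\pi$ multiplies the odds of $y$ by $\pi$, so $u(\cdot|x)$ is a distribution function on $[0,\tau_0]$. Define
$$
V(x)=\int\frac{u(dt|x)}{G(t|x)},\qquad J(x)=E\big[U_{\pi(x)}(F_u(C|Z))\mid X=x\big].
$$

**Lemma 1.**

(i) $\Sigma=\Gamma^{-1}E[WV(X)]\Gamma^{-1}$ and $\mathcal I=E[WJ(X)]$.

(ii) $E[\xi s']$ is the identity matrix, and $E[\xi\nu]=0$ for every $\nu\in\mathcal N\cup\mathcal L$.

If $Z$ is a function of $X$, then $J(x)=\int G(t|x)\,u(dt|x)$. In that case $J$ and $V$ average $G$ and $1/G$ under the same probability measure.

### 4.2. The incidence

Write $K(y)=(1+y)^2/(4y)$ for $y>0$. We measure the variation in the latency that the smoother ignores by
$$
\delta=\sup_{x,t}\Big\{E\big[U_{\pi(x)}(F_u(t|Z))\mid X=x\big]-u(t|x)\Big\}\ \ge 0.
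$$

**Theorem 1.** *Under (A1)–(A3),*
$$
\Sigma\preceq\frac{\{1+q+(1-q)\delta\}^2}{4q}\,\mathcal I^{-1}. \tag{3}
$$
*In particular:*

(a) *If $Z$ is a function of $X$, then $\Sigma\preceq K(q)\,\mathcal I^{-1}$.*

(b) *For arbitrary $Z$, if $\pi(x)\ge\pi_*$ for all $x$, then*
$$
\Sigma\preceq\frac{(1+q\sqrt{\pi_*})^2}{q(1+\sqrt{\pi_*})^2}\,\mathcal I^{-1}.
$$

Thus even complete knowledge of the latency cannot reduce the asymptotic variance of any linear combination of the coefficients by more than these factors. The extra loss in (b) can be made arbitrarily small without smoothing over $Z$.

**Corollary 1.** *Suppose that the latency follows a Cox model, $Z$ is bounded and $\pi(x)\ge\pi_*>0$. Partition the range of $Z$ into finitely many cells, on each of which $\beta_0'z$ varies by at most $h$. Add the cell label to the discrete covariates of the smoother. For the resulting $\Sigma$, inequality (3) holds with $\delta\le h^2/(4\pi_*^2)$, so the constant tends to $K(q)$ as $h\to0$.*

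A bound on $\|\beta_0\|$ is enough to choose the cells.

When $\tau_0$ lies far in the tail, $q$ may be small although few uncured subjects are censored. The next result covers this situation. For $0<\theta<1$, put
$$
\kappa_\theta=\Big\{\int_0^1\Big(\frac{y}{1-y}\Big)^\theta dy\Big\}^2=\operatorname{sinc}(\theta)^{-2},
$$
where sinc is the normalized cardinal sine. For example, $\kappa_{1/4}\approx1.234$.

**Theorem 2.** *Assume (A1)–(A3) and let $Z$ be a function of $X$. Suppose that, given $X$, both $C$ and $T_0$ have hazard rates on $[0,\tau_0)$, and that the first is at most $\theta$ times the second, where $0<\theta<1$. If the incidence model is saturated, meaning that $X$ takes exactly $p$ values, then*
$$
\Sigma\preceq\kappa_\theta\,\mathcal I^{-1},
$$
*however small $q$ is. For other incidence models, the same holds with the additional factor $K(\inf V/\sup V)$.*

### 4.3. The latency

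**Theorem 3.** *Assume (A1)–(A3). If $\Sigma\preceq\kappa\,\mathcal I^{-1}$, then $\sigma^2\le K(\kappa)\sigma_*^2$ for every latency parameter $\psi$ as in Section 3. In particular, if $Z$ is a function of $X$,*
$$
\frac{\sigma^2}{\sigma_*^2}\le K(K(q))=1+\frac{(1-q)^4}{16q(1+q)^2}.
$$

Since $K(\kappa)-1=(\kappa-1)^2/(4\kappa)$, a small loss in Step 1 is squared in Step 2.

### 4.4. Sharpness in the logistic/Cox model

The examples have $X=(1,D)'$, where $D$ is uniform either on $\{-1,1\}$ or on $[-\sqrt3,\sqrt3]$. Either choice works in every statement. The true slope $\gamma_{0,2}$ is zero, so the cure probability $\pi$ is constant, and $C$ is independent of all other variables.

We call such a model *basic* if, in addition, $Z=D$, $\beta_0=0$ and $\Lambda_0(t)=t$ on $[0,\tau_0)$. The parameters $\gamma$, $\beta$ and $\Lambda$ are always treated as unknown.

**Theorem 4.** *Let $0<q<1$.*

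(a) *Over the basic models in $\mathcal M(q)$, the supremum of $\Sigma_{22}/\Sigma^*_{22}$ is $K(q)$.*

(b) *Over the same models, the supremum of $\sigma^2/\sigma_*^2$ for $\psi=\beta$ is $K(K(q))$.*

(c) *Let $0<\pi_*<1$. Over the models in $\mathcal M(q)$ with cure probability $\pi_*$ and a binary $Z$ independent of $D$, the supremum of $\Sigma_{22}/\Sigma^*_{22}$ is the constant in Theorem 1(b).*

(d) *Over the basic models whose censoring hazard is at most $\theta$, with $q$ unrestricted, the supremum of $\Sigma_{22}/\Sigma_{22}^*$ is $\kappa_\theta$ for $0<\theta<1$. It is infinite for $\theta\ge1$.*

The upper bounds for the incidence allow the competitor to know the latency. Theorem 4 shows that they are already approached by the usual maximum likelihood estimator.

### 4.5. Lower bounds for other estimators

Another smoother, or an entirely different method, might be hoped to avoid the latency model at a lower price. This is impossible.

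**Theorem 5.** *For each basic model in $\mathcal M(q)$ there is a bounded function $k$, with $\int k\,dF=0$, that has the following property. Let $P_\epsilon$ be the model with logistic slope $\epsilon$ and latency distribution $\{1+\epsilon Dk(t)\}F(dt)$, all else unchanged. Then every sequence of slope estimators $g_n$ satisfies*
$$
\lim_{a\to\infty}\liminf_{n\to\infty}\ \sup_{|\epsilon|\le a/\sqrt n} nE_\epsilon(g_n-\epsilon)^2\ \ge\ \Sigma_{22}.
$$
*If $g_n$ is regular along $P_\epsilon$, its asymptotic variance under $P_0$ is at least $\Sigma_{22}$. Consequently, for any estimator that is regular under an unrestricted latency, the worst-case variance ratio to maximum likelihood over these models is at least $K(q)$.*

We next allow some loss of robustness. Write $\|\cdot\|$ for the $L^2$ norm and $\mathcal T=\operatorname{span}(s)+\mathcal L$. Consider an asymptotically linear estimator of a coefficient $\gamma_j$ that is regular in the logistic/Cox model. Its influence function $\zeta$ satisfies $\zeta-\xi_j^*\perp\mathcal T$. We define two quantities.

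- Its *excess* is $(\|\zeta\|^2/\Sigma^*_{jj}-1)^{1/2}$.
- Its *sensitivity* is the least $b$ such that $|E[\zeta\nu]|\le b\,\|\xi_j^*\|\operatorname{dist}(\nu,\mathcal T)$ for all $\nu\in\mathcal N$.

By Le Cam's third lemma, $E[\zeta\nu]$ is the limiting bias, on the $\sqrt n$ scale, under a latency perturbation of size $n^{-1/2}$ with score $\nu$. Sensitivity is therefore the largest bias, in efficient standard errors, per unit of local distance from the model.

**Theorem 6.** *Let $b_1,b_2\ge0$. The following are equivalent.*

(i) *In every model of $\mathcal M(q)$ with $Z$ a function of $X$, every coefficient $\gamma_j$ has such an estimator with excess at most $b_1$ and sensitivity at most $b_2$.*

(ii) $b_1+b_2\ge(1-q)/(2\sqrt q)$.

*When (ii) holds, the estimator $(b_1\hat\gamma_n+b_2\tilde\gamma_n)/(b_1+b_2)$ has the property in (i).*

## 5. Numerical illustration

Table 1 lists the reciprocals of the constants in Theorem 4(a)–(c).

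**Table 1.** Worst-case asymptotic efficiency of presmoothing relative to maximum likelihood.

| $q$ | 0.75 | 0.50 | 0.25 | 0.10 |
|---|---|---|---|---|
| Incidence, $Z$ a function of $X$ | 0.9796 | 0.8889 | 0.6400 | 0.3306 |
| Latency, $Z$ a function of $X$ | 0.9999 | 0.9965 | 0.9518 | 0.7469 |
| Incidence, arbitrary $Z$, $\pi_*=1/4$ | 0.8926 | 0.7200 | 0.4444 | 0.2041 |

The first scenario of Model 1 in [13] has $\tau_0=4$ and exponential censoring with rates $0.1$, $0.2$ and $0.3$. For these rates, the asymptotic variance exceeds the efficiency bound by at most $4.1\%$, $17\%$ and $41\%$ for the incidence. For the latency, the corresponding figures are $0.04\%$, $0.7\%$ and $3\%$. This agrees with the near equality of the two latency estimators reported there.

## 6. Discussion

The results delimit the first-order improvements available for the method of [13]. When the smoother omits covariates of a Cox latency, stratification brings the worst-case incidence constant arbitrarily close to $K(q)$. Any further reduction of that constant requires sensitivity to the latency model, at the rate given in Theorem 6. When the smoother uses all covariates and $q\ge1/2$, at most $0.35\%$ of the variance can be saved for the latency.

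These are first-order statements, and they do not contradict the small-sample gains observed in [13]. They apply to bandwidths for which (1) holds, and we make no claim about cross-validated ones. Theorem 3 needs no atom at $\tau_0$, but the proof of (2) in [13] does. We have proved the latency bound sharp only for $\kappa=K(q)$. Its best form under omitted covariates, or under the condition of Theorem 2, is left open.

## 7. Appendix

### 7.1. Proof of Lemma 1

Under the model and (A3), the variables $B$, $C$ and $(T_0,Z)$ are mutually independent given $X$. We suppress $x$ in the notation. From $u=\pi F/S$ and $d(1/S)=dA/S$ we obtain
$$
\frac{\pi}{S}=\pi+\phi u,\qquad \frac{\pi A(dt)}{S(t)}=\phi\,u(dt). \tag{4}
$$
Both identities remain valid at jumps.

Let $M^c(t)=1\{T\le t\}-\int_{[0,t\wedge T]}dA$, so that $M(dt)=1\{C\ge t\}M^c(dt)$. Given $(X,C)$, the process $M^c$ is a martingale whose predictable variation has increments $1\{T\ge t\}(1-A\{t\})A(dt)$. Since $S(t-)(1-A\{t\})=S(t)$,
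$$
E[R^2\mid X]=\pi^2\int\frac{G(t)S(t)A(dt)}{S(t)^2G(t)^2}=\pi\phi V .
$$
This gives the formula for $\Sigma$.

Given $(X,Z,C)$, the indicator $\Delta$ is Bernoulli with mean $\phi y$, where $y=F_u(C|Z)$. Moreover,
$$
s=\nabla\phi\,\frac{\Delta-\phi y}{\phi(1-\phi y)} .
$$
The conditional second moment of $s$ is therefore $\nabla\phi\nabla\phi'\,y/\{\phi(1-\phi y)\}=WU_\pi(y)$. This proves (i).

Averaging over $C$ and using (4),
$$
E[R\mid B,T_0,X,Z]=\pi\int\frac{dM^c}{S}=B\{\pi+\phi u(T_0)\}-\phi\,u(T\wedge\tau_0)=B-\phi .
$$
As $\xi$ is a function of $O$, it follows that
$$
E[\xi s']=\Gamma^{-1}E\Big[\frac{\nabla\phi\nabla\phi'}{(\phi\pi)^2}(B-\phi)^2\Big],
$$
which is the identity matrix. For $\nu=E[Bk\mid O]\in\mathcal N$, similarly,
$$
E[\xi\nu]=\Gamma^{-1}E\Big[\frac{\nabla\phi}{\phi\pi}(B-\phi)Bk\Big]=\Gamma^{-1}E[k\nabla\phi]=0 .
$$
This extends to $\mathcal L$ by continuity. ∎

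*The atom at $\tau_0$.* Expansion (1) with an atom follows from the continuous case. Add an independent uniform variable on $(0,1)$ to each event time equal to $\tau_0$, and add $2$ to each censoring time that is at least $\tau_0$. The indicators $\Delta$ do not change. Nor does $\hat\pi$, because the new product-limit factors telescope. By (4),
$$
R=\Delta\frac{\pi+\phi u(Y)}{G(Y)}-\phi\int_{[0,Y]}\frac{du}{G}.
$$
On the inserted interval $G$ is constant, so this expression does not depend on where an event falls within it. Hence $R$ is also unchanged.

### 7.2. Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *If $J(x)+\alpha V(x)\le c$ for all $x$, where $\alpha>0$, then $\Sigma\preceq\{c^2/(4\alpha)\}\mathcal I^{-1}$.*

*Proof.* Multiply the inequality by $W$ and take expectations. Lemma 1 gives $\mathcal I+\alpha\Gamma\Sigma\Gamma\preceq c\Gamma$. The matrix $H=\Gamma^{-1/2}\mathcal I\Gamma^{-1/2}$ is positive definite because $J\ge q$. Each of its eigenvalues $\lambda$ satisfies $c-\lambda\le c^2/(4\lambda)$. Therefore
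$$
\alpha\Gamma^{1/2}\Sigma\Gamma^{1/2}\preceq c\,\mathrm{Id}-H\preceq\frac{c^2}{4}H^{-1}.
$$
Multiplying on both sides by $\Gamma^{-1/2}$ completes the proof. ∎

On $[0,\tau_0]$ we have $q\le G\le1$, and hence $G+q/G\le1+q$. Integration with respect to $u$ gives
$$
E[u(C|x)\mid X=x]+qV(x)\le1+q .
$$
By (A3), the difference $J(x)-E[u(C|x)\mid X=x]$ is the conditional mean of the expression in braces defining $\delta$, evaluated at $t=C$. That expression vanishes for $t\ge\tau_0$, so the difference is at most $(1-q)\delta$. Thus
$$
J+qV\le1+q+(1-q)\delta,
$$
and Lemma 2 yields (3).

In case (a), $\delta=0$. In case (b), the inequality $U_\pi(y)\le y$ shows that the expression defining $\delta$ is at most $F-U_\pi(F)$. The concave function $y-U_\pi(y)$ has derivative $1-\pi/\{1-(1-\pi)y\}^2$. It is maximal at $y=1/(1+\sqrt\pi)$, where it equals $(1-\sqrt\pi)/(1+\sqrt\pi)$. Hence
$$
\delta\le\frac{1-\sqrt{\pi_*}}{1+\sqrt{\pi_*}},
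$$
and substitution in (3) gives (b).

For the corollary, adding a function of $Z$ to $X$ preserves the conditional independence assumptions and (A1)–(A3). It leaves $q$ and $\mathcal I$ unchanged. For every $a\ge0$, the map $w\mapsto1-\exp(-ae^w)$ is $1$-Lipschitz. Given the enlarged covariate, $F_u(t|Z)$ therefore lies in an interval of length $h$ and has variance at most $h^2/4$. Since $U_\pi''\le2/\pi^2$ on $[0,1]$, Taylor's formula gives $\delta\le h^2/(4\pi_*^2)$. ∎

### 7.3. Proof of Theorem 2

Fix $x$, let $Q$ be the quantile function of $u$, and write $o(y)=y/(1-y)$. Take $0<y<y'<1$ and put $t=Q(y)$, $t'=Q(y')$. Then $u(t)\ge y$ and $u(t'-)\le y'$. If $t<t'$, the hazard condition and the identity $o(u)=\pi\,o(F)$ give
$$
1\le\frac{G(t)}{G(t')}\le\Big\{\frac{1-F(t)}{1-F(t'-)}\Big\}^\theta\le\Big\{\frac{o(F(t'-))}{o(F(t))}\Big\}^\theta\le\Big\{\frac{o(y')}{o(y)}\Big\}^\theta .
$$
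The outer bounds also hold when $t=t'$. By symmetry in $(y,y')$,
$$
JV=\int_0^1\!\!\int_0^1\cosh\Big(\log\frac{G(Q(y))}{G(Q(y'))}\Big)dy\,dy'
\le\int_0^1\!\!\int_0^1\cosh\Big(\theta\log\frac{o(y')}{o(y)}\Big)dy\,dy'=\kappa_\theta .
$$

In a saturated model, let $N$ be the square matrix with columns $\{P(X=x)/(\phi\pi)\}^{1/2}\nabla\phi$, one for each value $x$. It is invertible because $\Gamma=NN'$. Lemma 1 gives
$$
\Sigma=(N')^{-1}\operatorname{diag}(V)N^{-1},\qquad \mathcal I^{-1}=(N')^{-1}\operatorname{diag}(1/J)N^{-1},
$$
which proves the first claim.

In general, put $V_1=\inf V$ and $V_2=\sup V$. From $J\le\kappa_\theta/V$ and $(V-V_1)(V_2-V)\ge0$ we obtain
$$
J+\frac{\kappa_\theta}{V_1V_2}V\le\kappa_\theta\frac{V_1+V_2}{V_1V_2}.
$$
Lemma 2 gives the constant $\kappa_\theta K(V_1/V_2)$. ∎

### 7.4. Proof of Theorem 3

Put $v=E[\ell^2]$ and $r=d'\mathcal I^{-1}d/v$. By Lemma 1, $\xi$ is orthogonal to $\ell$, so
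$$
\sigma^2=v+d'\Sigma d\le v(1+\kappa r).
$$
The function $\ell^*=\ell-d'\xi^*$ satisfies $E[\ell^*s]=0$ and $E[\ell^*\ell]=v$. Hence
$$
E[\ell^*(\ell-d'\mathcal I^{-1}s)]=v,\qquad E[(\ell-d'\mathcal I^{-1}s)^2]=v(1-r).
$$
The Cauchy–Schwarz inequality gives $r<1$ and $\sigma_*^2\ge v/(1-r)$. Therefore
$$
\frac{\sigma^2}{\sigma_*^2}\le(1+\kappa r)(1-r)=\frac{(1+\kappa r)(\kappa-\kappa r)}{\kappa}\le\frac{(1+\kappa)^2}{4\kappa}. \tag{5}
$$
The last inequality is an equality at $r=(\kappa-1)/(2\kappa)$. The second claim follows from Theorem 1(a). ∎

### 7.5. Proof of Theorem 4

The upper bounds follow from Theorems 1–3. In part (d), $V$ is constant, so the additional factor in Theorem 2 equals one. It remains to construct models that approach the bounds.

*Variance ratios in a basic model.* Here $D$ has mean zero and variance one, and is independent of $(Y,\Delta)$. The scores for the intercept and for $\Lambda$ are functions of $(Y,\Delta)$. They are thus orthogonal to the scores $Ds_0$ and $Dl_0$ for $\gamma_2$ and $\beta$, where
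$$
s_0=\Delta\pi-(1-\Delta)\frac{\pi\phi F(Y)}{S(Y)},\qquad
l_0=\Delta\big(1\{Y<\tau_0\}-Y\big)-(1-\Delta)\frac{\phi\{1-F(Y)\}}{S(Y)}Y .
$$
Let $i_{11}=E[s_0^2]$, $i_{12}=E[s_0l_0]$, $i_{22}=E[l_0^2]$ and $r=i_{12}^2/(i_{11}i_{22})$.

Put $m(c)=\pi\phi\{1-u(c)\}$. This equals $\pi\phi e^{-c}/S(c)$ for $c<\tau_0$ and is zero otherwise. Condition on $C$ and use
$$
\int_0^c(1-t)e^{-t}dt=ce^{-c},\qquad \int_0^c(1-t)^2e^{-t}dt=1-(1+c^2)e^{-c}.
$$
Including the atom at $\tau_0$ when $C\ge\tau_0$, we find
$$
i_{11}=\pi\phi J,\qquad i_{12}=E[Cm(C)],\qquad i_{22}=\phi E[1-e^{-(C\wedge\tau_0)}]-E[C^2m(C)]. \tag{6}
$$
By Lemma 1 and the orthogonality above, $\Sigma_{22}=V/(\pi\phi)$ and $\Sigma_{22}^*=1/\{i_{11}(1-r)\}$. For $\psi=\beta$, we have $\ell=Dl_0/i_{22}$ and $d=(0,i_{12}/i_{22})'$. Consequently,
$$
\frac{\Sigma_{22}}{\Sigma^*_{22}}=JV(1-r),\qquad \frac{\sigma^2}{\sigma_*^2}=(1+JVr)(1-r). \tag{7}
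$$

*Parts (a) and (b).* Take $\tau_0=\log(1+1/\pi)$, so that $u(\tau_0-)=1/2$. For $0<\eta<1$, let $C$ be a mixture of the uniform distributions on
$$
(\tau_0,\tau_0+1),\qquad (0,\tau_0),\qquad ((1-\eta)\tau_0,\tau_0),
$$
with weights $q$, $(1-q)\eta$ and $(1-q)(1-\eta)$. These models belong to $\mathcal M(q)$.

As $\eta\to0$, we have $G(t)\to1$ for $t<\tau_0$, while $G(\tau_0)=q$. Bounded convergence gives
$$
J\to\frac{1+q}{2},\qquad V\to\frac{1+q}{2q},\qquad E[C^jm(C)]\to\frac{(1-q)\pi\phi\,\tau_0^j}{2}\quad(j=1,2).
$$
Thus $JV\to K(q)$. Since $1-e^{-\tau_0}=1/(1+\pi)$, formula (6) also gives
$$
r\to\frac{(1-q)^2\varrho}{(1+q)\{2-(1-q)\varrho\}},\qquad \varrho=\pi(1+\pi)\log^2(1+1/\pi).
$$
As $\pi\to0$, we have $\varrho\to0$, and (7) proves (a).

As $\pi\to1$, we have $\varrho\to2\log^22>2/3$. By continuity, some $\pi\in(0,1)$ has $\varrho=2/(3+q)$. For this $\pi$, the limit of $r$ is
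$$
\frac{(1-q)^2}{2(1+q)^2}=\frac{K(q)-1}{2K(q)}.
$$
This is the value giving equality in (5), so (7) proves (b).

*Part (c).* Put $a=\sqrt{\pi_*}$ and let $Z$ be Bernoulli with mean $1/(1+a)$. Take $\tau_0=1$, $\Lambda_0(t)=t/L$ and $e^{\beta_0}=L^2$, where $L>1$. Let $C$ be uniform on $(0,1)$ with probability $1-q$, and uniform on $(1,2)$ otherwise.

Now $D$ is independent of $(Y,\Delta,Z)$. The slope score is $D$ times a function of these variables, and all other scores are functions of them alone. Hence $\Sigma_{22}^*=1/(\pi\phi J)$ and $\Sigma_{22}/\Sigma_{22}^*=JV$.

As $L\to\infty$, $F_u(t|Z)\to Z$ for $0<t<1$. It follows that
$$
J\to q+\frac{1-q}{1+a}=\frac{1+qa}{1+a},\qquad u(t)\to\frac{a}{1+a}\quad(0<t<1).
$$
The measure $u$ thus converges weakly to the measure with mass $a/(1+a)$ at $0$ and $1/(1+a)$ at $1$. The function $G$ is continuous, with $G(0)=1$ and $G(1)=q$. Therefore $V\to(1+qa)/\{q(1+a)\}$, which proves (c).

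*Part (d).* Let $0<\theta<1$ and take a basic model with $C$ exponential of rate $\theta$. Solving for $1-F$ in terms of $u$ gives
$$
G(Q(y))=\max\Big[\Big\{\frac{\pi(1-y)}{\pi+\phi y}\Big\}^\theta,\ e^{-\theta\tau_0}\Big].
$$
As $\tau_0\to\infty$, monotone convergence yields
$$
JV\to\int_0^1\Big(\frac{1-y}{\pi+\phi y}\Big)^\theta dy\ \int_0^1\Big(\frac{\pi+\phi y}{1-y}\Big)^\theta dy .
$$
Since $y\le\pi+\phi y\le1$, this tends to $\kappa_\theta$ as $\pi\to0$, by dominated convergence. For $\tau_0\ge1$, formula (6) gives
$$
i_{12}\le\frac{\pi\phi}{\theta},\qquad i_{11}\ge\frac{\phi\,\pi^{1+\theta}}{1+\theta},\qquad i_{22}\ge\phi\Big\{E[1-e^{-(C\wedge1)}]-\frac{2\pi}{\theta^2}\Big\}.
$$
Hence $r=O(\pi^{1-\theta})$ uniformly in $\tau_0\ge1$, and (7) shows that the supremum is $\kappa_\theta$. The classes of models increase with $\theta$, and $\kappa_\theta\to\infty$ as $\theta\uparrow1$. This proves the claim for $\theta\ge1$. ∎

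### 7.6. Proof of Theorem 5

In a basic model, put $R^c=\pi\int_{[0,\tau_0]}dM^c/(SG)$. This is a bounded function of $T$ with mean zero. The variable $R$ is the same martingale integral stopped at the independent time $C$, so $E[R^c\mid O]=R$.

On $\{B=0\}$, identity (4) gives $R^c=-\phi V$. Therefore
$$
R^c/V-(B-\phi)=Bk(T_0)
$$
for a bounded function $k$, and taking expectations shows that $\int k\,dF=0$. For small $\epsilon$, the law $P_\epsilon$ is thus well defined and has an exactly logistic incidence.

The path is differentiable in quadratic mean, with complete-data score $D\{B-\phi+Bk(T_0)\}=DR^c/V$. Its observed-data score is
$$
DR/V=\xi_2/\Sigma_{22}, \tag{8}
$$
so its Fisher information is $1/\Sigma_{22}$. In such a parametric model, the inverse information bounds the local asymptotic minimax squared error of every estimator and the asymptotic variance of every regular estimator [20, Theorems 8.11 and 8.8]. This proves the first two claims. The last follows from Theorem 4(a). ∎

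### 7.7. Proof of Theorem 6

Put $w=\xi_j-\xi_j^*$. By Lemma 1, $w\perp\mathcal T$, and so $\|w\|^2=\Sigma_{jj}-\Sigma_{jj}^*$. In the same way, the excess of $\zeta$ equals $\|\zeta-\xi_j^*\|/\|\xi_j^*\|$.

Assume (ii). Theorem 1(a) gives
$$
\frac{\|w\|}{\|\xi_j^*\|}\le\sqrt{K(q)-1}=\frac{1-q}{2\sqrt q}\le b_1+b_2 .
$$
With $\lambda=b_2/(b_1+b_2)$, the proposed estimator has influence function
$$
\zeta=\xi_j-\lambda w=\xi_j^*+(1-\lambda)w.
$$
Its excess is at most $(1-\lambda)(b_1+b_2)=b_1$. For $\nu\in\mathcal N$, Lemma 1 gives
$$
|E[\zeta\nu]|=\lambda|E[w\nu]|\le\lambda\|w\|\operatorname{dist}(\nu,\mathcal T),
$$
so its sensitivity is at most $b_2$.

Conversely, assume (i). Take $j=2$ and a basic model with $w\ne0$. By (8), the function $\nu=\xi_2/\Sigma_{22}-s_2$ belongs to $\mathcal N$. Since $\nu-w/\Sigma_{22}\in\mathcal T$, we have $\operatorname{dist}(\nu,\mathcal T)=\|w\|/\Sigma_{22}$. Using $E[\xi_2\nu]=0$ and $\zeta-\xi_2\perp\mathcal T$, we obtain
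$$
\Sigma_{22}\,|E[\zeta\nu]|=|E[(\zeta-\xi_2^*-w)w]|\ge\|w\|^2-b_1\|\xi_2^*\|\,\|w\| .
$$
The left side is at most $b_2\|\xi_2^*\|\,\|w\|$. Hence
$$
b_1+b_2\ge\frac{\|w\|}{\|\xi_2^*\|}=\Big(\frac{\Sigma_{22}}{\Sigma^*_{22}}-1\Big)^{1/2}.
$$
Taking the supremum over basic models and applying Theorem 4(a) gives (ii). ∎
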